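# PESSIMISTIC STACKELBERG COMMITMENT WITH PRIVATE MESSAGES: A REVELATION PRINCIPLE FOR CORRELATED FOLLOWERS AND UNCOMPUTABILITY FOR INDEPENDENT ONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A robust Stackelberg leader maximizes her worst return over the approximately optimal responses of her followers. We study this problem when she may communicate privately with them, using finite alphabets of her choice.

Suppose first that the followers may play any $\delta$-coarse correlated equilibrium, which for one follower means any randomized $\delta$-optimal policy. We prove a revelation principle for every finite, finite-horizon, partially observable game with unregularized returns. For $\delta>0$, no-regret self-play in finitely many zero-sum games finds a globally near-optimal leader.

If two followers respond independently, the problem is uncomputable, already in one-step games with one-way messages and payoffs in $[0,1]$. For each fixed $0<\epsilon<1/2$, no algorithm given the game and $\delta>0$ can tell whether the robust value is at least $1-\epsilon$ against $\delta$-Nash equilibria or at most $\epsilon$ against exact ones. Hence no computable number of messages suffices. The same holds in three-step games for one memoryless, partially informed follower who is only known to reach a $\delta$-stationary point. These negative results build on the undecidability of subgroup tests.

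## 1 INTRODUCTION

In Stackelberg reinforcement learning, a leader fixes a policy and other agents learn against it. Learning stops short of exact optimality, and responses that the followers value almost equally may be very different for the leader. Robust Stackelberg equilibrium therefore scores a commitment by its worst nearly optimal response (Gan et al., 2025). Anonymous (2026) bring this criterion to Markov games by tilting the follower's response against the leader at each state and leader action. Their reference solution lets the follower use any randomized policy within $\delta$ of optimal. They compute it for one benchmark and leave the global problem open.

Two questions arise. Can the global problem be solved without a worst-response computation inside every leader update? Does the answer survive in more typical learning settings, with partial observation, several followers, or convergence to a stationary point? For an optimistic leader the standard tool is the revelation principle, by which it suffices to collect observations and recommend actions. For a pessimistic leader such recommendations can be suboptimal (Mathevet et al., 2020; Yang & Zhang, 2024). **We ask for which sets of follower responses a bounded amount of communication is enough.**

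We obtain two opposite answers. If the responses are constrained only by each follower's regret, then recommendations suffice in every finite game of finite horizon, and robust commitment reduces to zero-sum games (Theorem 4.1). If two followers are also known to randomize independently, then the robust value over one-way private messages has no nontrivial computable approximation, when $\delta$ is zero or part of the input (Theorem 4.3). For one memoryless follower under partial observation, the same divide separates global from first-order near-optimality (Theorem 4.5). **In both cases, a different assumption about how followers respond turns a finite optimization problem into an undecidable one.**

## 2 RELATED WORK

**Approximate best responses.** For matrix games with pure responses, Gan et al. (2025) rule out a fully polynomial approximation scheme unless P = NP and give a quasi-polynomial one. Bacchiocchi et al. (2025) compute robust contracts. Lin & Chen (2024) bound the loss caused by randomized approximate responses and by learning agents. Yang & Zhang (2024) impose near-optimality after every signal and show that direct recommendations can fail. Our regret budget applies to the whole policy.

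**Optimistic commitment with communication.** When the leader selects the equilibrium, the revelation principle holds (Myerson, 1986) and the one-step problem is a linear program (Conitzer & Korzhyk, 2011; Bergemann & Morris, 2016). Gan et al. (2023) treat stochastic games. Zhang et al. (2023) reduce optimistic mediation to zero-sum games, and Theorem 4.1 is a pessimistic counterpart of their reduction. Our proof uses the duality between coarse equilibria and smoothness certificates (Nadav & Roughgarden, 2010). Simplifying a game by means of dual multipliers goes back to Myerson (1997); see also Brooks & Du (2024).

**Adversarial equilibrium selection.** Commitment against several Nash followers is NP-hard without messages (Basilico et al., 2016). With messages, Mathevet et al. (2020) describe the problem through belief hierarchies, and Morris et al. (2024) characterize implementable outcomes in binary-action supermodular games. Li et al. (2026) study a robust leader in continuous time.

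**Sources of the proof techniques.** We rely on the theorem behind the refutation of the Aldous–Lyons conjecture (Bowen et al., 2024a;b), which strengthens MIP\* = RE (Ji et al., 2020). Lemma A.4 adapts the expander decomposition of Kun (2016). Iterated expectations were treated as Markov operators by Samet (1998) and elicited with quadratic scores by Dekel et al. (2006). Group actions appear as information structures in Simon (2003) and Hellman (2014).

**Relation to the present work.** To our knowledge, earlier failures of the revelation principle under pessimistic selection left open whether a larger, computable message space always gives a good approximation. **We show that none does for two independent followers, while action recommendations are exactly optimal for any number of correlated followers.**

## 3 PROBLEM FORMULATION

### 3.1 STACKELBERG GAMES WITH COMMUNICATION

A leader $L$ and followers $1,\dots,n$ play a Markov game with a finite horizon and finite state, action and observation sets. Each step proceeds as follows.

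1. Every player receives a private observation.
2. Every follower sends a private report to the leader.
3. The leader chooses an action and sends each follower a private message.
4. The followers act and the state changes.

Returns lie in $[0,1]$ and depend only on the states and actions. We write $J_L,J_1,\dots,J_n$ for their expectations. This allows different discount factors. Splitting a step in two allows followers to observe the leader's action.

A leader policy $\pi$ specifies finite report and message alphabets and a randomized, history-dependent rule for her choices. A pure follower policy $q_i$ determines his reports and actions from his past observations and messages. We call $\pi$ *direct* if each follower's report alphabet is his observation set and his message alphabet is his action set. In that case $o_i$ denotes the policy that reports truthfully and plays the recommended action.

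### 3.2 ONE-STEP SIGNALING GAMES

A *signaling game* has two followers, one step, and no follower observations or reports. A leader policy is a finitely supported law of $(\omega,x,y)$. Here $\omega$ lies in a given finite set, follower 1 sees only the message $x$, and follower 2 sees only $y$. Payoffs are rational functions of $\omega$ and the two actions, given as tables with entries in $[0,1]$.

There are two versions. In the first, $\omega$ is the leader's hidden action and may have any marginal. In the second, $\omega$ is a uniformly distributed state that only she observes. Our results hold in both.

### 3.3 PESSIMISTIC OBJECTIVES

Let $\mathcal C_\delta(\pi)$ be the set of distributions $\sigma$ over pure follower profiles such that

$$\mathbb E_{q\sim\sigma}\big[J_i(\pi,q_i',q_{-i})-J_i(\pi,q)\big]\le\delta\qquad\text{for all } i,\ q_i'.$$

These are the $\delta$-coarse correlated equilibria. They include the empirical play of followers whose average regret against $\pi$ is at most $\delta$. Let $\mathcal N_\delta(\pi)$ consist of the product distributions in $\mathcal C_\delta(\pi)$, that is, the $\delta$-Nash equilibria. Define

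$$V_{\rm cor}(\delta)=\sup_\pi\min_{\sigma\in\mathcal C_\delta(\pi)}J_L(\pi,\sigma),\qquad V_{\rm ind}(\delta)=\sup_\pi\min_{\sigma\in\mathcal N_\delta(\pi)}J_L(\pi,\sigma).$$

Both are nonincreasing in $\delta$. For $n=1$, both use the response set of Anonymous (2026, Appendix C.2).

## 4 PROPOSED APPROACH

The set $\mathcal C_\delta(\pi)$ is a polytope, so every guarantee against it has a dual certificate. The leader can build this certificate into her policy. Against $\mathcal N_\delta(\pi)$, we show that equilibrium selection can test algebraic relations among her messages.

### 4.1 A ZERO-SUM FORM OF GLOBAL PESSIMISM

For $\mu\in\mathbb R^n_+$, a direct policy $\pi$ and a pure profile $q$, let

$$\Phi_\mu(\pi,q)=J_L(\pi,q)+\sum_i\mu_i\big[J_i(\pi,o_i,q_{-i})-J_i(\pi,q)-\delta\big].$$

**Theorem 4.1 (Pessimistic revelation principle).** *Consider a game as in Section 3.1 and $\delta\ge0$. For every leader policy there is a direct policy whose worst return over $\mathcal C_\delta$ is at least as large. Moreover,*

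$$\boxed{V_{\rm cor}(\delta)=\sup_{\mu\ge0}\ \max_{\pi\ \rm direct}\ \min_q\ \Phi_\mu(\pi,q).}$$

*If $\delta>0$, the supremum is attained with $\|\mu\|_1\le1/\delta$.*

The proof is in Appendix A.1. The argument does not require obedience to be an equilibrium. It uses $o_i$ only as an alternative against which follower $i$ has small regret.

### 4.2 SELF-PLAY

Let a leader, who maximizes over direct policies, repeatedly play the zero-sum game $\Phi_\mu$ against an opponent who chooses follower profiles.

**Corollary 4.2 (Global optimality of self-play).** *Let $\delta,\epsilon>0$. For every $\mu\in(\epsilon/n)\mathbb Z_+^n$ with $\|\mu\|_1\le1/\delta$, run self-play until both players have average regret at most $\epsilon$. The average leader policy of the run with the highest average payoff earns at least $V_{\rm cor}(\delta)-3\epsilon$ against every response in $\mathcal C_\delta$.*

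*For $n=1$ and rational data, such a policy is computable in time polynomial in $1/\epsilon$, $1/\delta$ and the description length of the game tree with direct communication.*

See Appendix A.2. For fixed $\mu$, the objective is bilinear in mixed policies and is a sum of ordinary expected returns. No derivative of a follower response is needed.

### 4.3 INDEPENDENT FOLLOWERS

Direct policies in a signaling game use no reports, so Theorem 4.1 applies within that model. Removing the correlated responses has the following effect.

**Theorem 4.3 (Uncomputability).** *Fix a rational $\epsilon\in(0,1/2)$. No algorithm, given a two-follower signaling game and a rational $\delta>0$, distinguishes between*

$$\boxed{V_{\rm ind}(\delta)\ge1-\epsilon\qquad\text{and}\qquad V_{\rm ind}(0)\le\epsilon,}$$

*even when one of the two is promised to hold.*

By monotonicity, this also covers exact equilibria and algorithms that may choose any tolerance in $[0,\delta]$.

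**Corollary 4.4 (No computable message bound).** *For every such $\epsilon$ and every computable function $g$, there is an instance $(\mathcal G,\delta)$ with $V_{\rm ind}(\delta)\ge1-\epsilon$ in which every policy with at most $g(\mathcal G,\delta)$ messages per follower has an exact Nash equilibrium paying the leader at most $\epsilon$.*

The proofs occupy Appendices A.3–A.8. The followers are paid to predict each other's actions, so their equilibria evaluate products of conditional expectation operators. Follower 1 also chooses signs that do not affect his payoff. Pessimistic selection therefore applies these operators to the worst possible test function.

We reward the leader when the operators behave like permutations that pass a given subgroup test. The main difficulty is that she may use arbitrary noisy messages. We show that a policy passing all the checks still contains an approximate action on a finite set, whose points are clusters of messages.

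### 4.4 LOCAL AND GLOBAL OPTIMALITY OF ONE FOLLOWER

In a *three-step game*, the leader again chooses a law of $(\omega,x,y)$. A single follower sees $x$ at steps 1 and 2, and $y$ at step 3. He uses a memoryless randomized policy

$$q=\big(q_1(\cdot\mid x),\,q_2(\cdot\mid x),\,q_3(\cdot\mid y)\big)$$

with finite action sets $\mathcal A_1,\mathcal A_2,\mathcal A_3$. Payoffs are rational numbers in $[0,1]$ determined by $\omega$ and the three actions. Call $q$ *$\delta$-stationary* for his return $J_F$ if $\max_{q'}\langle\nabla J_F(q),q'-q\rangle\le\delta$. This is a standard convergence criterion for policy gradient methods.

**Theorem 4.5 (One memoryless follower).** *In three-step games:*

1. *Against policies that are $\delta$-optimal among memoryless policies, alphabets of sizes $|\mathcal A_1||\mathcal A_2|$ and $|\mathcal A_3|$ suffice. For rational $\delta$, the robust value is computable.*
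2. *Against $\delta$-stationary policies, Theorem 4.3 and Corollary 4.4 hold with stationary points in place of equilibria.*

The proof is in Appendix A.9.

**Scope of the guarantees.** The returns above are unregularized. Theorem 4.3 also covers entropy-regularized followers whose temperature $\lambda$ satisfies $\lambda\log|\mathcal A_i|\le\delta/2$, where $\mathcal A_i$ is follower $i$'s action set. Regularization then changes each regret by at most $\delta/2$. The regularized $\delta/2$-equilibria therefore form a set between $\mathcal N_0$ and $\mathcal N_\delta$.

## 5 COMPARISON ON THE RESPONSE-SENSITIVE BENCHMARK

We illustrate Theorem 4.1 analytically on one round of the benchmark of Anonymous (2026), keeping its reward scale. The follower observes the route. The safe route offers leader–follower rewards $(0.7,1)$, $(0.6,0.2)$ and $(0.6,0)$. The risky route offers $(1,1)$, $(-1,0.9)$ and $(0,0)$.

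Recommending the first action is optimal on either route, so the zero-sum value is

$$\max\big\{\min(0.7,\ 0.6+0.8\mu),\ \min(1,\ -1+0.1\mu)\big\}-\delta\mu.$$

For $\delta\le0.8$, maximizing over $\mu$ gives $\max\{0.7-\delta/8,\ 1-20\delta\}$. The routes exchange at $\delta\approx0.0151$. Multiplying by the benchmark's discounted number of rounds, $38.73$, recovers its reported threshold $0.585$.

## 6 CONCLUSION

With communication and a finite horizon, a leader can hedge optimally against all low-regret behavior by solving zero-sum games. She cannot in general compute the best one-way signaling policy against independent followers, or against a memoryless follower at a stationary point. The choice of response set can thus decide whether robust commitment is computable.

**Limitations.** The game tree in Corollary 4.2 can be exponential in the horizon, and we claim no efficient regret minimizer for several followers. The negative results need hidden information and one-way messages with no fixed alphabet bound. They do not apply to the fully observed, stationary setting of Anonymous (2026). Their tolerance $\delta$ depends on the instance. We leave open the case of a fixed $\delta>0$ with payoffs in $[0,1]$, and that of independent followers who can send reports.

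## REFERENCES

Anonymous. Pessimistic follower responses for robust Stackelberg reinforcement learning. Submission to ICLR 2027, 2026.

F. Bacchiocchi, J. Gan, M. Castiglioni, A. Marchesi, and N. Gatti. Contract design under approximate best responses. arXiv:2502.15523, 2025.

N. Basilico, S. Coniglio, and N. Gatti. Methods for finding leader–follower equilibria with multiple followers. *AAMAS*, 2016.

D. Bergemann and S. Morris. Bayes correlated equilibrium and the comparison of information structures in games. *Theoretical Economics*, 2016.

L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick. The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110, 2024a.

L. Bowen, M. Chapman, and T. Vidick. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173, 2024b.

B. Brooks and S. Du. On the structure of informationally robust optimal mechanisms. *Econometrica*, 2024.

V. Conitzer and D. Korzhyk. Commitment to correlated strategies. *AAAI*, 2011.

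E. Dekel, D. Fudenberg, and S. Morris. Topologies on types. *Theoretical Economics*, 2006.

J. Gan, M. Han, J. Wu, and H. Xu. Robust Stackelberg equilibria. *Mathematical Programming*, 2025.

J. Gan, R. Majumdar, D. Mandal, and G. Radanovic. Stochastic principal-agent problems: Efficient computation and learning. arXiv:2306.03832, 2023.

Z. Hellman. A game with no Bayesian approximate equilibria. *Journal of Economic Theory*, 2014.

Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen. MIP\* = RE. arXiv:2001.04383, 2020.

G. Kun. On sofic approximations of property (T) groups. arXiv:1606.04471, 2016.

J. Li, J. Zhang, and Z. Zhu. Stackelberg games with a robust leader. arXiv:2607.21890, 2026.

T. Lin and Y. Chen. Generalized principal-agent problem with a learning agent. arXiv:2402.09721, 2024.

L. Mathevet, J. Perego, and I. Taneva. On information design in games. *Journal of Political Economy*, 2020.

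S. Morris, D. Oyama, and S. Takahashi. Implementation via information design in binary-action supermodular games. *Econometrica*, 2024.

R. Myerson. Multistage games with communication. *Econometrica*, 1986.

R. Myerson. Dual reduction and elementary games. *Games and Economic Behavior*, 1997.

U. Nadav and T. Roughgarden. The limits of smoothness: A primal-dual framework for price of anarchy bounds. *WINE*, 2010.

D. Samet. Iterated expectations and common priors. *Games and Economic Behavior*, 1998.

R. S. Simon. Games of incomplete information, ergodic theory, and the measurability of equilibria. *Israel Journal of Mathematics*, 2003.

A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 1996.

K. Yang and H. Zhang. Computational aspects of Bayesian persuasion under approximate best response. *NeurIPS*, 2024.

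B. H. Zhang et al. Computing optimal equilibria and mechanisms via learning in zero-sum extensive-form games. *NeurIPS*, 2023.

## A PROOFS AND TECHNICAL DERIVATIONS

### A.1 Proof of Theorem 4.1

Write $\underline J(\pi)=\min_{\sigma\in\mathcal C_\delta(\pi)}J_L(\pi,\sigma)$. If $\pi$ is direct, each bracket in $\Phi_\mu$ has nonpositive mean under every $\sigma\in\mathcal C_\delta(\pi)$. Hence

$$\underline J(\pi)\ge\min_q\Phi_\mu(\pi,q).\tag{1}$$

Now let $\pi$ be arbitrary. The linear program defining $\underline J(\pi)$ is feasible because a Nash equilibrium exists. Take an optimal dual solution. Let $\mu_i$ be the sum of the multipliers of follower $i$, and normalize them to a distribution $\tau_i$ over his pure policies. If $\mu_i=0$, choose $\tau_i$ arbitrarily. For every pure profile $q$,

$$J_L(\pi,q)+\sum_i\mu_i\big[J_i(\pi,\tau_i,q_{-i})-J_i(\pi,q)-\delta\big]\ge\underline J(\pi).\tag{2}$$

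Averaging over an exact Nash equilibrium gives $1-\delta\|\mu\|_1\ge0$.

Define a direct policy $\pi'$ as follows. The leader privately draws independent pure policies $d_i\sim\tau_i$. She treats the reports of follower $i$ as observations for $d_i$, and simulates the exchange between $\pi$ and $d_1,\dots,d_n$. She plays the action of $\pi$ and recommends to follower $i$ the action of $d_i$.

For a pure policy $q_i'$ against $\pi'$, define a pure policy $q_i'\circ d_i$ against $\pi$. It passes the report of $q_i'$ to $d_i$, lets $d_i$ communicate with the leader, passes the action of $d_i$ to $q_i'$ as a recommendation, and plays the action of $q_i'$.

The profile $(\pi',q')$ gives the same law of states and actions as $(\pi,(q_i'\circ d_i)_i)$ averaged over the $d_i$. Also $o_i\circ d_i=d_i$, and $d_i$ is independent of $d_{-i}$. Substituting $q_i=q_i'\circ d_i$ in (2) and averaging therefore gives

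$$\Phi_\mu(\pi',q')\ge\underline J(\pi)\qquad\text{for all }q'.$$

Together with (1), this proves the first two claims. For $\delta>0$, the zero-sum value is continuous on the compact set $\{\mu\ge0:\|\mu\|_1\le1/\delta\}$, which gives attainment. ∎

### A.2 Proof of Corollary 4.2

Round an optimal $\mu$ down to the grid. Each bracket in $\Phi_\mu$ is at most 1, so the zero-sum value falls by at most $\epsilon$. By the leader's regret bound, that run has average payoff at least $V_{\rm cor}(\delta)-2\epsilon$. So does the selected run. By the opponent's regret bound, its average policy $\bar\pi$ satisfies $\min_q\Phi_\mu(\bar\pi,q)\ge V_{\rm cor}(\delta)-3\epsilon$. Now apply (1).

For $n=1$, let chance toss a fair coin hidden from the leader. On heads, the follower plays $o_1$ and the payoff is $2\mu J_1$. On tails, the opponent controls him and the payoff is $2(J_L-\mu J_1)$. This is a zero-sum game with perfect recall and expected payoff $\Phi_\mu+\delta\mu$. The sequence-form linear program solves it in polynomial time (von Stengel, 1996). There are at most $1+1/(\epsilon\delta)$ grid points. ∎

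### A.3 Subgroup tests

A *subgroup test* consists of a finite set $\Sigma$, a finite nonempty set $W$ of nontrivial reduced words in the free group on $\Sigma$, and a function $D:\{0,1\}^W\to[0,1]\cap\mathbb Q$. A right action of the free group on a finite nonempty set $Y$ has value

$$\frac1{|Y|}\sum_{p\in Y}D\big((\mathbf 1\{p\cdot w=p\})_{w\in W}\big).$$

The *sofic value* is the supremum over all such actions. Bowen et al. (2024a) present a test as a finite distribution over predicates of the stabilizer of $p$, and $D$ is the mean of those predicates. We extend $D$ multilinearly to $[0,1]^W$.

**Theorem A.1 (Bowen et al., 2024a;b).** *An algorithm maps each Turing machine to a subgroup test with the following properties. If the machine halts, some finite action has value 1. Otherwise the sofic value is less than 1.*

This is the main theorem of the second paper composed with the reduction from tailored games to tests in the first.

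### A.4 Equilibria evaluate conditional expectations

A *law* is a finitely supported distribution of $(\omega,x,y)$, with any marginal on $\omega$. Messages of probability zero are discarded.

A *program* has finitely many inputs and an ordered list of $\ell$ nodes. Node $j$ is owned by one follower and has a target $\varphi_j$ of one of two kinds:

- $c(\omega)$ times an input, with $c$ rational-valued, in which case the owner is follower 2;
- a function of $\omega$ and of earlier nodes of the *other* follower, built for each $\omega$ from rational constants, sums, products and maxima.

The output $\psi$ is a $[0,1]$-valued function of the nodes, built from the same operations.

Fix a law and assign to each input a function $f_k(x)\in[-1,1]$. The value $Z_j$ of node $j$ is defined recursively as the conditional expectation of its target given its owner's message. From the program alone, we can recursively compute integers $b_j$ such that $|\varphi_j|\le b_j$ whenever the inputs lie in $[-1,1]$ and each earlier node $k$ lies in $[-b_k,b_k]$. We can also compute a Lipschitz constant $C$ for all targets and the output on these boxes.

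**Lemma A.2 (Simulation).** *From a program and a rational $\theta>0$, one can compute a signaling game and a rational $\delta>0$ such that, for every law:*

*(a) in each $\delta$-Nash equilibrium, the leader's return is within $\theta$ of $\mathbb E\psi(Z)$ for some $[-1,1]$-valued inputs;*

*(b) for all $\{\pm1\}$-valued inputs, some exact Nash equilibrium gives her a return within $\theta$ of $\mathbb E\psi(Z)$.*

*Proof.* Follower 1 chooses a sign $\beta_k$ for each input. Each follower chooses a number $z_j\in[-b_j,b_j]\cap M^{-1}\mathbb Z$ for each node he owns, where $M$ is a large integer. His payoff is $-\sum_j(z_j-\varphi_j(\omega,\beta,z))^2$, summed over his nodes. The leader receives $\psi(z)$.

Fix independent follower policies. Let $\bar\varphi_j$ be the conditional mean of $\varphi_j(\omega,\beta,z)$ given the owner's message. Given that message, his action is independent of his targets. His expected payoff is thus $-\sum_j\mathbb E(z_j-\bar\varphi_j)^2$ plus a term that he cannot affect. He can round each $\bar\varphi_j$ to the grid, so a $\delta$-equilibrium satisfies

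$$\mathbb E(z_j-\bar\varphi_j)^2\le\delta+\ell M^{-2}.\tag{3}$$

Set $f_k(x)=\mathbb E[\beta_k\mid x]$. For a target of the first kind, $\bar\varphi_j=Z_j$. For one of the second kind,

$$\mathbb E|\bar\varphi_j-Z_j|\le C\sum_{k<j}\mathbb E|z_k-Z_k|.$$

By induction, $\mathbb E|\psi(z)-\psi(Z)|\le C'(\delta+\ell M^{-2})^{1/2}$ with $C'$ computable and independent of the law. Choose $M$ and $\delta$ so that this is at most $\theta$. This proves (a).

For (b), put $\beta_k=f_k(x)$. In increasing order of $j$, let $z_j$ be a grid point nearest to $\bar\varphi_j$. The signs do not enter follower 1's payoff, so this is an exact equilibrium, and the same estimate applies. Finally, rescale the follower payoffs to $[0,1]$ and rescale $\delta$ with them. ∎

### A.5 The program of a subgroup test

Fix a test. Put $U=\Sigma\cup\{e\}$, where $e$ is the identity, and let $m=|U|$ and $r=2|W|$. Let $\omega=(\omega_1,\omega_2)\in U\times\{\pm1\}$. For a law and $u\in U$, define

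$$(A_uf)(y)=m\,\mathbb E[\mathbf 1\{\omega_1=u\}f(x)\mid y],\qquad (B_ug)(x)=m\,\mathbb E[\mathbf 1\{\omega_1=u\}g(y)\mid x].$$

Norms and inner products refer to the marginals of $x$ and $y$, so $B_u=A_u^*$. Set

$$T_u=B_eA_u,\qquad Q=T_e,\qquad T_{s^{-1}}=T_s^*=B_sA_e\quad(s\in\Sigma).$$

For a reduced word $w=s_1\cdots s_k$, let $T_w=T_{s_1}\cdots T_{s_k}$. Define

$$\kappa=|\mathbb E[\omega_2\mid x]|,\qquad h_w=(1-r|T_w\kappa-Q\kappa|)_+,\qquad h=(h_w)_{w\in W}.$$

The *defect* of $f$ is the following function of $x$:

$$\begin{aligned}d_f={}&\sum_{u\in U}\big(|B_u1-1|+|B_uA_u1-1|\big)\\&+\sum_{u\in U}\big(|T_u^*T_uf-Qf|+|T_uT_u^*f-Qf|\big)\\&+\sum_{w\in W}h_w\,|T_wf-Qf|+1-D(h).\end{aligned}\tag{4}$$

It is pointwise convex in $f$. For $\|f\|_\infty\le1$ we have $0\le d_f\le C_0$, where $C_0$ depends only on the test.

Let $Rf=\mathbb E[\,\mathbb E[f(x)\mid y]\mid x]$. The program $\mathcal P_N$ has inputs $f_1,\dots,f_N$ and output

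$$\psi=\min\{1,(1-N R^Nd)_+\},\qquad d=\frac1N\sum_{k=1}^Nd_{f_k}.\tag{5}$$

Every conditional expectation in these formulas is a node. Successive ones have alternating owners, so $\mathcal P_N$ is a program in the sense of Appendix A.4.

**Lemma A.3 (Completeness).** *If a finite action has value 1, there is a law with uniform $\omega$ under which $d_f=0$ for every $f$.*

*Proof.* Let $Y$ carry the action. The graph joining $p$ to $p\cdot w\ne p$, for $w\in W$, has degree at most $r$. Choose a proper coloring $c:Y\to\{0,1/r,\dots,1\}$.

Draw $\omega$ and $y\in Y$ uniformly and independently. Send $x=(p,\xi)$, where $p=y\cdot\omega_1$ and the sign $\xi$ equals $\omega_2$ with probability $(1+c(p))/2$. Then $\xi$ is uniform given $(y,\omega_1)$, the variable $\omega_1$ is independent of $x$, and $\kappa(x)=c(p)$.

Write $\bar f(p)$ for the average of $f(p,1)$ and $f(p,-1)$. Then

$$A_uf(y)=\bar f(y\cdot u),\qquad B_ug(x)=g(p\cdot u^{-1}),\qquad T_wf(x)=\bar f(p\cdot w),\qquad Qf(x)=\bar f(p).$$

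Hence $h_w=\mathbf 1\{p\cdot w=p\}$. Since the action has value 1, $D(h)=1$ at every point. All terms of (4) vanish. ∎

### A.6 Almost idempotent operators

Call an operator between finite probability spaces *stochastic* if it preserves nonnegativity and both it and its adjoint map $1$ to $1$. Such operators are contractions in $L^1$ and $L^\infty$. Define

$$\|H\|_\square=\max_{\|f\|_\infty\le1}\|Hf\|_1=\max_{\|f\|_\infty,\|g\|_\infty\le1}\langle g,Hf\rangle.$$

This norm is invariant under adjoints. It does not increase under multiplication by a stochastic operator on either side.

**Lemma A.4 (Clustering).** *Let $Q$ be self-adjoint and stochastic on a finite space $(X,\nu)$ with full support. If $\|Q^2-Q\|_\square\le\eta$ with $0<\eta\le1$, then the conditional expectation $\Pi$ onto some partition of $X$ satisfies $\|Q-\Pi\|_\square=O(\eta^{1/4})$. The implied constant is absolute.*

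*Proof.* Let $(x,x')$ have the symmetric law $\nu(x)Q(x,x')$. Put

$$\mathcal E(g)=\mathbb E(g(x)-g(x'))^2=2\langle g,(I-Q)g\rangle,\qquad\partial S=\mathcal E(\mathbf 1_S).$$

For $\|f\|_\infty\le1$,

$$\mathcal E(Qf)=2\langle Qf,(Q-Q^2)f\rangle\le2\eta.\tag{6}$$

*Step 1: remove an exceptional set.* For disjoint sets $S_j$, apply (6) to $\sum_j\pm\mathbf 1_{S_j}$ and average over independent signs. This gives $\sum_j\mathcal E(Q\mathbf 1_{S_j})\le2\eta$.

Take a maximal disjoint family of sets with $\mathcal E(Q\mathbf 1_S)>\sqrt\eta\,\nu(S)$, and let $X_0$ be its union. Then $\nu(X_0)\le2\sqrt\eta$. Every $S$ disjoint from $X_0$ has $\mathcal E(Q\mathbf 1_S)\le\sqrt\eta\,\nu(S)$.

*Step 2: improve a cut.* Call a nonempty $S\subseteq X\setminus X_0$ *sparse* if $\partial S\le\nu(S)/6$. For such $S$ let $g=Q\mathbf 1_S$, so that $\|g-\mathbf 1_S\|_1=\partial S$. For $t\in[1/3,2/3]$, the set $S_t=\{g>t\}$ satisfies $\nu(S_t\triangle S)\le3\,\partial S\le\nu(S)/2$.

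Markov's inequality gives $\nu(g>1/3)\le3\nu(S)$. For uniform $t$, Cauchy–Schwarz then gives

$$\mathbb E_t\,\partial S_t\le3\,\mathbb E\big[|g(x)-g(x')|\,\mathbf 1\{\max(g(x),g(x'))>1/3\}\big]\le3\sqrt{6\nu(S)\mathcal E(g)}\le8\eta^{1/4}\nu(S).$$

So there is a set $S'$ with $\nu(S'\triangle S)\le\nu(S)/2$ and $\partial S'\le8\eta^{1/4}\nu(S)$.

*Step 3: build the partition.* Start with the remainder $X\setminus X_0$. While it contains a sparse set, choose one, $S$, of least measure. Remove the intersection $Z$ of $S'$ with the remainder, and make $Z$ a part. Then $\nu(S)/2\le\nu(Z)\le3\nu(S)/2$. The process therefore terminates, and $\sum\partial S'\le16\eta^{1/4}$. Minimality of $S$ gives

$$\nu(F)\le6\,\partial F\qquad\text{whenever }F\subseteq Z,\ \nu(F)\le\nu(Z)/2.\tag{7}$$

Let $X_1$ be the final remainder, and make $Z_0=X_0\cup X_1$ the last part. Two points outside $X_0$ that lie in different parts are separated by the first $S'$ containing either of them. So $x$ and $x'$ lie in different parts with probability at most

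$$\chi:=4\sqrt\eta+16\eta^{1/4}.$$

The same argument gives $\partial X_1\le\chi$. Since $X_1$ is empty or not sparse, $\nu(X_1)\le6\chi$. Thus $\nu(Z_0)\le7\chi$.

*Step 4: compare the operators.* For $F\subseteq X$ and a part $Z\ne Z_0$, let $F_Z$ be the lighter of $Z\cap F$ and $Z\setminus F$. Then $\sum_Z\partial F_Z\le\partial F+2\chi$. By (7),

$$\|\mathbf 1_F-\Pi\mathbf 1_F\|_1\le2\sum_Z\nu(F_Z)+\nu(Z_0)\le12\,\partial F+31\chi.$$

For $\|f\|_\infty\le1$, integrate this over the level sets of $Qf$ and use (6). We obtain

$$\|Q-\Pi Q\|_\square\le12\sqrt{2\eta}+62\chi.$$

The bound on crossing between parts gives $\|Q\Pi-\Pi\|_\square\le2\chi$. Taking adjoints gives $\|\Pi Q-\Pi\|_\square\le2\chi$, and the claim follows. ∎

### A.7 Recovering a finite action

**Lemma A.5 (Soundness).** *Fix a test. If a sequence of laws satisfies $\max_{\|f\|_\infty\le1}\mathbb E\,d_f\to0$, then the sofic value is 1.*

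*Proof.* We write $\approx$ when a difference tends to zero along the sequence, in $\|\cdot\|_\square$ for operators and in $L^1$ for functions. Estimates involving $f$ are uniform over $\|f\|_\infty\le1$.

*Step 1: make the operators stochastic.* The first line of (4) gives $B_u1\approx1$ and

$$\|A_u1-1\|_2^2=\mathbb E\,B_uA_u1-2\,\mathbb E\,B_u1+1\to0.$$

Thus the row and column sums of the matrix $m\Pr(\omega_1=u,x,y)$ are within $o(1)$, in $\ell^1$, of the marginals of $x$ and $y$. Scale down the rows whose sums are too large, and then the columns. Add the product of the two deficit vectors divided by their common total, if that total is positive. This produces an exact coupling and changes the matrix by $o(1)$ in $\ell^1$.

The resulting operators are stochastic, mutually adjoint, and $\approx A_u,B_u$. The old operators have $L^1$ and $L^\infty$ norms at most $m$, so every product of fixed length changes by $o(1)$. Keeping $\kappa$ fixed, each $h_w$ changes by $o(1)$ as well. We may therefore assume that the operators are stochastic and that

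$$T_u^*T_u\approx Q\approx T_uT_u^*,\qquad h_w\,(T_wf-Qf)\approx0,\qquad\mathbb E\,D(h)\to1.\tag{8}$$

*Step 2: pass to clusters.* Taking $u=e$ gives $Q^2\approx Q$. Lemma A.4 provides partitions with $Q\approx\Pi$. For $s\in\Sigma$, since $\Pi(I-\Pi)=0$,

$$\|T_s(I-\Pi)f\|_2^2\le4\,\|T_s^*T_s-\Pi\|_\square\to0.$$

The same holds for $T_s^*$. Hence $T_s\approx T_s\Pi$ and, by taking adjoints, $T_s\approx\Pi T_s$. Put $M_s=\Pi T_s\Pi$, and define $M_w$ from these operators and their adjoints as for $T_w$. Then

$$T_w\approx M_w,\qquad M_s^*M_s\approx\Pi\approx M_sM_s^*.$$

*Step 3: match clusters.* View $M_s$ as a stochastic matrix on the set $\mathcal Z$ of parts, with the induced measure $\nu$. Let $\Gamma(z,z')=\nu(z)M_s(z,z')$, a coupling of $\nu$ with itself.

For sign functions $f$ on $\mathcal Z$, both $\|M_sf\|_2^2$ and $\|M_s^*f\|_2^2$ tend to 1. Averaging over independent signs gives

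$$\mathbb E_\Gamma\frac{\Gamma(z,z')}{\nu(z)}\to1,\qquad\mathbb E_\Gamma\frac{\Gamma(z,z')}{\nu(z')}\to1.$$

Both ratios are at most 1. The pairs where both exceed $1/2$ therefore have mass $1-o(1)$. They form a partial injection $z\mapsto z^s$, and

$$\sum_z\Gamma(z,z^s)\to1.\tag{9}$$

*Step 4: construct permutations.* Choose integers $K$ with $|\mathcal Z|/K\to0$, and let

$$Y=\{(z,i):z\in\mathcal Z,\ 1\le i\le\lfloor K\nu(z)\rfloor\}.$$

The first coordinate of a uniform point of $Y$ has a law within $o(1)$ of $\nu$ in total variation. Define $(z,i)\cdot s=(z^s,i)$ whenever $z$ is matched and both points belong to $Y$. Since $\Gamma(z,z^s)\le\min(\nu(z),\nu(z^s))$, this covers a $1-o(1)$ fraction of $Y$ by (9). Extend each map to a permutation. This defines an action of the free group.

Regard functions on $\mathcal Z$ as functions of the first coordinate on $Y$. For matched $z$,

$$|M_sf(z)-f(z^s)|\le2(1-M_s(z,z^s)).$$

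By (9), $M_sf(p)\approx f(p\cdot s)$ on $Y$. Symmetrically, $M_s^*f(p)\approx f(p\cdot s^{-1})$. Permutations preserve the uniform measure, so induction on word length gives

$$M_wf(p)\approx f(p\cdot w)\qquad(w\in W).\tag{10}$$

A union bound also shows that $p$ and $p\cdot w$ have the same second coordinate outside a set of measure $o(1)$.

*Step 5: identify fixed points.* Put $c=\Pi\kappa$. Then $h_w\approx(1-r|M_wc-c|)_+$ on the original space. By (10), the latter function is close in $L^1(Y)$ to

$$H_w(p)=(1-r|c(p\cdot w)-c(p)|)_+.$$

If $p\cdot w=p$, then $H_w(p)=1$. In the other direction, (8) and (10) give

$$\mathbb E_p\big[H_w(p)\,|f(p\cdot w)-f(p)|\big]\to0$$

uniformly over sign functions on $\mathcal Z$. Averaging over independent signs shows that $H_w$ has integral $o(1)$ on the set where $p$ and $p\cdot w$ have different first coordinates. Their second coordinates differ with probability $o(1)$.

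Hence $H_w\approx\mathbf 1\{p\cdot w=p\}$. Since $D$ is Lipschitz, the action on $Y$ has value $\mathbb E\,D(h)+o(1)\to1$. ∎

### A.8 Proofs of Theorem 4.3 and Corollary 4.4

Given a Turing machine, take its test from Theorem A.1. Apply Lemma A.2 to $\mathcal P_N$ with $\theta=1/N$. This gives an instance $(\mathcal G_N,\delta_N)$, whose value we denote by $V^N_{\rm ind}$.

**If the machine halts,** the law of Lemma A.3 has $\psi=1$ for all inputs. By Lemma A.2(a),

$$V^N_{\rm ind}(\delta_N)\ge1-1/N\qquad\text{for every }N.\tag{11}$$

**If the machine does not halt,** we claim that

$$V^N_{\rm ind}(0)\le\epsilon\qquad\text{for all large }N.\tag{12}$$

Suppose otherwise. By Lemma A.2(b), for infinitely many $N$ there is a law under which $\mathbb E\psi\ge\epsilon/2$ for all sign inputs. We extract from these laws a sequence with vanishing defect.

*Step 1: find one weight that works for all inputs.* Let $\mathcal K$ be the compact convex set of functions of $x$ with values in $[0,1]$ and mean at least $\epsilon/2$. For a distribution $\Lambda$ over sign functions, put $d_\Lambda=\mathbb E_{f\sim\Lambda}d_f$.

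Sampling $N$ inputs independently from $\Lambda$ and bounding the variance shows that some choice satisfies $\|d-d_\Lambda\|_1\le C_0/\sqrt N$. Its output $\psi$ lies in $\mathcal K$, and (5) gives $\psi\cdot R^Nd\le1/N$ pointwise. The operator $R$ is self-adjoint and stochastic, so

$$\langle R^N\psi,d_\Lambda\rangle\le1/N+C_0/\sqrt N.$$

By the minimax theorem, a single $\psi_0\in\mathcal K$ satisfies this for all $\Lambda$. Put $\rho=R^N\psi_0$. Then $0\le\rho\le1$ and $\mathbb E\rho\ge\epsilon/2$. By convexity in $f$,

$$\max_{\|f\|_\infty\le1}\langle\rho,d_f\rangle\to0.\tag{13}$$

*Step 2: reweight the law.* The spectrum of $R$ lies in $[0,1]$. With $\bar\rho(y)=\mathbb E[\rho(x)\mid y]$,

$$\mathbb E(\rho-\bar\rho)^2=\langle\rho,(I-R)\rho\rangle\le\max_{t\in[0,1]}t^{2N}(1-t)\le1/N.$$

Multiply the law by the density $\rho(x)/\mathbb E\rho$, and mark quantities under the new law with a prime. Conditional expectations given $x$ do not change on the new support. For any bounded random variable $G$,

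$$\mathbb E'\big|\mathbb E'[G\mid y]-\mathbb E[G\mid y]\big|=\frac{\mathbb E\big|\mathbb E[(\rho-\bar\rho)G\mid y]\big|}{\mathbb E\rho}\le\frac{2\|G\|_\infty}{\epsilon\sqrt N}.$$

The nodes needed for one defect $d_f$ form a program that does not depend on $N$. Its targets are bounded and Lipschitz. Induction over these nodes therefore gives $\mathbb E'|d_f'-d_f|\to0$, uniformly in $f$. Together with (13), this yields $\max_f\mathbb E'd_f'\to0$.

Lemma A.5 now gives sofic value 1, contradicting Theorem A.1. This proves (12). The law used for (11) has uniform $\omega$, and the proof of (12) allows every marginal. Both statements thus hold in both versions of the model.

**Undecidability.** Suppose that a distinguishing algorithm exists. Run it in parallel on all $(\mathcal G_N,\delta_N)$ with $N\ge1/\epsilon$, and run the Turing machine alongside. If the machine halts, (11) shows that no run answers "low". If it does not halt, (12) shows that some run does. We would thus decide the halting problem. This proves Theorem 4.3. ∎

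**Message bounds.** Consider the statement that some policy with at most $g(\mathcal G,\delta)$ messages per follower earns more than $\epsilon$ in every exact equilibrium. It is a first-order sentence over the reals, so it is decidable (Tarski, 1951). It is false whenever $V_{\rm ind}(0)\le\epsilon$. If Corollary 4.4 failed for $g$, it would be true whenever $V_{\rm ind}(\delta)\ge1-\epsilon$. This contradicts Theorem 4.3. ∎

### A.9 Proof of Theorem 4.5

**Part 1.** The return $J_F$ is affine in each of $q_1,q_2,q_3$, so it has a deterministic maximizer $(d_1,d_2,d_3)$. Replace $x$ by $(d_1(x),d_2(x))$ and $y$ by $d_3(y)$.

Every memoryless policy on the new messages induces one on the old messages with the same returns. The follower's optimal return is preserved. The set of $\delta$-optimal outcomes can therefore only shrink. With bounded alphabets, the robust value is first-order definable over the reals, hence computable.

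**Part 2.** Appendix A.8 uses only two properties of the response set: Lemma A.2, and first-order definability for bounded alphabets. Stationarity is first-order definable, so it remains to prove the lemma for three-step games.

At step 1 the follower chooses a sign vector $\beta'$. At step 2 he chooses an action of follower 1 from Lemma A.2, including the signs $\beta$. At step 3 he chooses an action of follower 2. The leader receives $\psi(z)$. For a small rational $\eta>0$, the follower receives

$$\mathbf 1\{\beta=\beta'\}-\sum_{j=1}^{\ell}\eta^j\big(z_j-\varphi_j(\omega,\beta,z)\big)^2.$$

Let $C_1=4\sum_jb_j^2$, which bounds the unweighted sum of squares.

Since $J_F$ is affine in each $q_t$, a deviation at one step from a $\delta$-stationary policy gains at most $\delta$. Replace only $z_j$ by a grid point nearest to $\bar\varphi_j$. This improves term $j$ by at least $\eta^j(\mathbb E(z_j-\bar\varphi_j)^2-M^{-2})$. It leaves earlier terms unchanged and costs at most $C_1\eta^{j+1}$ in later terms. Hence

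$$\mathbb E(z_j-\bar\varphi_j)^2\le\delta\eta^{-\ell}+C_1\eta+M^{-2}.$$

Choosing $\eta$ and $M$, and then $\delta$, makes this as small as required. It replaces (3) and gives part (a) of the lemma.

For part (b), fix $\beta=\beta'=(f_k(x))_k$. Choose all the $z_j$ jointly, as deterministic functions of their owners' messages, to maximize $J_F$. No deviation that keeps the signs is profitable. At any message, changing the signs at a single step loses 1 and gains at most $C_1\eta$, which we may take to be less than 1. The policy is therefore optimal at each step given the other two, so it is exactly stationary. Rescaling the follower's payoff and $\delta$ completes the proof. ∎
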